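\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\example}[1]{\medskip\noindent\textbf{#1.}}

\title{Incentive-Compatible Experimental Design\\ When Treatments Know Their Own Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter must award a contract to the best of $n$ agents. Each agent chooses which version of its treatment to administer, and cares only about winning. Designs based on outcomes alone need order $n/\varepsilon^2$ units to find an agent within $\varepsilon$ of the best. But strategic agents, unlike passive treatments, know something about their own quality. We determine what this knowledge is worth when it must be elicited without payments.

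Suppose that outcomes lie in $[0,1]$ and agents know their qualities. Then $\Theta\big((\log^2 n+\log(1/\delta))/\varepsilon^2\big)$ units, in expectation, are necessary and sufficient for error probability $\delta$. The design tests at most three agents on average, and honest play is exactly a dominant strategy. The least possible regret with an expected budget of $K$ units is asymptotic to $\log n/\sqrt{12K}$. Suppose instead that outcomes are normal and agents know their qualities only up to a normal error of size $\eta$. Then, for $K\eta^2\le n^{1-\Omega(1)}$, the least regret has order $\eta\log n/\sqrt{\log(1+K\eta^2)}$, and we find its leading constant when $K\eta^2\to\infty$. All lower bounds hold for every Bayes--Nash equilibrium of every protocol. They rest on an inequality that relates incentives to the statistical luck of the winner.
\end{abstract}

\section{Introduction}

The cost of a comparative experiment grows with the number of treatments. A treatment that is never tried may be the best one, so each must receive units. For outcomes in $[0,1]$, selecting a treatment within $\varepsilon$ of the best of $n$, with probability $1-\delta$, takes $\Theta(n\log(1/\delta)/\varepsilon^2)$ units, even with adaptive assignment \cite{evendar,mannor}.

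Toulis, Parkes, Pfeffer and Zou \cite{toulis} observed that many treatments are administered by interested parties. Consider a firm that runs a trial among advertising vendors and will hire the winner. A vendor may run an unusually risky campaign during the trial, in the hope of a lucky result. They call a design \emph{incentive-compatible} if each agent's dominant strategy is its \emph{natural action}, the one it would take after being hired. They give asymptotic sufficient conditions for this in parametric models, and they ask how powerful such designs can be.

In that theory the agents' sophistication is only an obstacle. An incentive-compatible design is a special case of an ordinary design, so its cost is at least linear in $n$. Yet a vendor that can tune its campaign to the scoring rule must know how well its campaigns perform. This suggests asking the vendors, and using the experiment only to keep their answers honest. The difficulty is that the firm has little leverage. It makes no payments, a weak vendor has almost nothing to lose, and no finite sample can expose a small exaggeration.

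We find the optimal designs of this kind, and we show how their cost depends on the accuracy of the agents' self-knowledge.

\subsection{Results}

We add a \emph{claim} to each agent's strategy and allow units to be assigned sequentially. Two general results follow. Theorem~\ref{thm:cc} turns a test statistic into an exactly incentive-compatible design that tests few agents. Theorem~\ref{thm:luck} is an inequality that every equilibrium of every protocol must satisfy. We use them to obtain three sets of matching upper and lower bounds.

\begin{itemize}
\item \emph{Sample complexity} (Theorem~\ref{thm:pac}). If agents know their qualities, the classical cost $n\log(1/\delta)/\varepsilon^2$ falls to
\[
\Theta\big((\log^2 n+\log(1/\delta))/\varepsilon^2\big).
\]
Agents may choose among arbitrary outcome distributions on $[0,1]$. No coalition gains by deviating, and each agent that deviates adds at most one test to our bound on the cost.

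\item \emph{The most powerful design} (Theorem~\ref{thm:sharp}). With an expected budget of $K$ units, the minimax regret is asymptotic to $\log n/\sqrt{12K}$. Without claims it has order $\sqrt{n/K}$ for $K\ge n$ \cite{bubeck}. The optimal design is a race between sequential tests whose stringency is chosen at random.

\item \emph{The value of imperfect self-knowledge} (Theorem~\ref{thm:noisy}). Let outcomes be normal, let each agent know its quality up to a normal error of size $\eta$, and put $B=K\eta^2$. For $B\le n^{1-\Omega(1)}$ the minimax regret has order $\eta\log n/\sqrt{\log(1+B)}$. If also $B\to\infty$, it is asymptotic to
\[
\frac{\eta\,\log(n/B)}{\sqrt{2\log B}} .
\]
\end{itemize}

The last result has a surprising consequence. If agents were obedient, hiring the one with the highest self-assessment would give regret at most $\eta\sqrt{2\log n}$, with no experiment at all. With strategic agents the same guarantee costs $n^{3-2\sqrt2+o(1)}/\eta^2$ units.

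The closest earlier work is on mechanism design with verification, which we discuss in Section~\ref{sec:designs}. To our knowledge, it gives neither these rates nor these constants.

\section{Preliminaries}

We keep the vocabulary of \cite{toulis}. There are $n\ge2$ agents and an unlimited supply of experimental units. Logarithms are natural.

\subsection{Treatment selection game}

Agent $i$ has a private set $\mathcal A_i$ of actions, or treatment versions. Each action $\alpha$ has an \emph{expected performance} $m(\alpha)$ that the agent knows. The natural action $A_i^\star$ maximizes $m$ over $\mathcal A_i$. We assume that the maximum is attained, and call it $m_i$.

The agents simultaneously choose an action $A_i\in\mathcal A_i$, which is hidden, and a claim $r_i$, which is sent to the experimenter. The \emph{natural strategy} is to play $A_i^\star$ and claim $m_i$.

\subsection{Treatment assignment and outcomes}

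The experimenter assigns fresh units one at a time, using the claims, the earlier outcomes and private randomness. Eventually it stops and names a winner $w$. Agent $i$ receives $N_i$ units, and $N=\sum_iN_i$. There is no interference between units. We study two models for the outcomes.

\begin{assumption}[Exact self-knowledge]\label{as:exact}
An action is an arbitrary distribution on $[0,1]$. Units assigned to agent $i$ have independent outcomes with distribution $A_i$. The \emph{performance} $\chi(A_i)$ is the mean of $A_i$, and $m(A_i)=\chi(A_i)$.
\end{assumption}

\begin{assumption}[Noisy self-knowledge]\label{as:noisy}
The performance of agent $i$ is $\chi(A_i)=m(A_i)+\eta Z_i$, where $m(A_i)\in\R$ and $\eta>0$ is known. The $Z_i$ are independent standard normal variables that nobody observes. Given them, units assigned to agent $i$ have independent $\mathcal N(\chi(A_i),1)$ outcomes.
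\end{assumption}

\subsection{Estimand}

The \emph{quality} of agent $i$ is $\chi_i^\star=\chi(A_i^\star)$, and the experimenter wants the agent of highest quality. The \emph{regret} of a design is $\E[\max_i\chi_i^\star-\chi_w^\star]$. A design is \emph{$(\varepsilon,\delta)$-accurate} if $\chi_w^\star\ge\max_i\chi_i^\star-\varepsilon$ with probability at least $1-\delta$. It has \emph{budget} $K$ if $\E N\le K$. All three are evaluated under natural strategies, in the worst case over action sets. Under natural strategies a winner must be named almost surely.

\subsection{Incentive-compatible experiment designs}\label{sec:designs}

\begin{definition}
A design is \emph{incentive-compatible} if, for all action sets and all strategies of the other agents, the natural strategy maximizes each agent's probability of winning.
\end{definition}

Our lower bounds cover a wider class. A \emph{protocol} may exchange arbitrary messages with the agents over many rounds, and may reveal any part of the history to them. Agents have independent private types, drawn from a prior that the experimenter knows, and they play any Bayes--Nash equilibrium. An incentive-compatible design, played naturally, is one such protocol and equilibrium.

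\example{Example 1(a) -- Testing the highest claim}
A firm tests vendors in decreasing order of their claims, with ties ordered at random. It hires the first whose conversion rate reaches its claim. Suppose that all $n$ vendors have quality $1/2$. An honest vendor wins with probability at most $1/n$. A vendor that claims slightly more than $1/2$ is tested first, and wins with probability near $1/2$. A larger test does not help, because the exaggeration can be arbitrarily small.

\medskip
Our setting relates to earlier work as follows.
\begin{itemize}
\item Ben-Porath, Dekel and Lipman \cite{bdl} allocate a prize without transfers when claims can be verified exactly, at a cost. Fotakis, Tzamos and Zampetakis \cite{fotakis} obtain near-optimal welfare by exactly verifying a few agents. Here verification is statistical, and its precision is what we pay for.
\item Ball and Kattwinkel \cite{ball}, Pereyra and Silva \cite{pereyra} and Khalfan \cite{khalfan} study Bayesian design with a given imperfect testing technology. Meir, Wagner and Ben-Porat \cite{meir} use noisy audits to elicit grades. We ask how many observations are needed to select among many agents, with no prior.
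\item Principal--agent testing \cite{bates,ramdas} uses monetary rewards that depend on the data. Li and Zhong \cite{mesha} study best-arm identification when arms may misreport their features in a linear model. We assume no payments and no structure linking the agents.
\end{itemize}

\section{Theory of incentive-compatible design with claims}

The rule of Example 1(a) fails because a small exaggeration brings a large gain in priority. We repair it by randomizing priorities, so that the gain exactly offsets the added risk of failing the test.

Let $\T$ be $\mathbb Z$ or $\R$. A \emph{test} gives an agent $k$ fresh units and returns a statistic $X\in\T$. We require that the law of $X$ depend on the action only through its expected performance $m$. Write $Q_m(x)=\Pr(X\ge x)$. We need two conditions, for some $\lambda>0$.
\begin{enumerate}
\item[(C1)] $Q_m(x)$ is nondecreasing in $m$.
\item[(C2)] For each $m$ there is a \emph{target} $c(m)\in\T$ such that $x\mapsto e^{\lambda x}Q_m(x)$, on $\T$, is nondecreasing up to $c(m)$ and nonincreasing after it.
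\end{enumerate}

\begin{definition}[Claim-and-confirm design]
Fix a positive $L\in\T\cup\{\infty\}$. All ties are broken in favor of the lower index.
\begin{enumerate}
\item Collect the claims and set $c_i=c(r_i)$.
\item Draw independent \emph{bonuses} $G_i\in\T$, with $\Pr(G_i\ge g)=e^{-\lambda g}$ for $0\le g\in\T$. Agent $i$ is a \emph{wildcard} if $G_i\ge L$. Its \emph{priority} is $+\infty$ if it is a wildcard, and $c_i+G_i$ otherwise.
\item Test agents in decreasing order of priority. Agent $i$ is \emph{confirmed} if $X_i\ge c_i$. Its \emph{score} is
\begin{equation}\label{eq:score}
S_i=\begin{cases}
X_i & \text{if } X_i<c_i,\\
c_i+G_i & \text{if } X_i\ge c_i \text{ and } G_i<L,\\
X_i+L & \text{if } X_i\ge c_i \text{ and } G_i\ge L.
\end{cases}
\end{equation}
\item Stop once some score beats the priority of every untested agent. The highest score wins.
\end{enumerate}
\end{definition}

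Thus a claim limits how high an agent can ordinarily score, and the bonus is paid only if the claim is met.\footnote{Selection with exponential noise is familiar from differential privacy \cite{mcsherry,mckenna}. Testing in order of an upper bound, with early stopping, resembles Weitzman's search rule \cite{weitzman}. What gives incentive compatibility here is tying the noise rate to the hazard rate of the test.}

\begin{theorem}\label{thm:cc}
Under (C1) and (C2), the claim-and-confirm design has the following properties.
\begin{enumerate}
\item[(a)] It is incentive-compatible. Moreover, natural strategies maximize the total winning probability of any coalition, whatever the other agents do.
\item[(b)] Under the natural strategy, $S_i$ stochastically dominates $X_i$.
\item[(c)] Suppose that $Q_m(c(m))\ge p$ for all $m$, and that at most $d$ agents deviate. Then the expected number of tests is at most $ne^{-\lambda L}+d+1/p$.
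\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. For the lower bounds we give each agent a single action, indexed by a private type $t_i\in[0,T]$. We use two families. In each, $M_i$ is the derivative in $t_i$ of the log-likelihood of agent $i$'s outcomes $Y_{i1},\dots,Y_{iN_i}$.
\begin{itemize}
\item \emph{Bernoulli family.} Outcomes are Bernoulli with mean $q_i=\frac12+t_i$, and $T\le\frac14$. Here $M_i=\sum_j(Y_{ij}-q_i)/(q_i(1-q_i))$. Put $\sigma^2=\frac14-T^2$.
\item \emph{Normal family.} Assumption~\ref{as:noisy} holds with $m_i=t_i$. Here $M_i=\sum_j(Y_{ij}-t_i)/(1+\eta^2N_i)$. Put $\sigma^2=1$.
\end{itemize}
The variable $M_i$ has mean zero. It measures how much better agent $i$ did than it expected, and we call it the agent's \emph{luck}.

\begin{theorem}\label{thm:luck}
In either family, let the types be independent with a common density proportional to $e^{-\psi}$, where $\psi$ is continuously differentiable on $[0,T]$. Consider any Bayes--Nash equilibrium of any protocol, with $\E N\le K$. Then for every Lipschitz $g\ge0$ with $g(0)=0$,
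\begin{equation}\label{eq:luck}
\E\big[g(t_w)\psi'(t_w)-g'(t_w)\big]\le\E\big[g(t_w)M_w\big].
\end{equation}
Moreover, $\E M_w^2\le K/\sigma^2$.
\end{theorem}

Roughly, a winner can come from a region where the prior decays at rate $\psi'$ only if its luck is about $\psi'$ or more. Otherwise the more numerous types just below would imitate it. Luck has to be bought with units. The proof combines the envelope argument of mechanism design \cite{myerson,ball} with an integration by parts, as in the van Trees inequality \cite{gill}.

\section{Incentive-compatible experiments with exact self-knowledge}

Throughout this section Assumption~\ref{as:exact} holds.

\example{Example 1(b) -- A binomial test}
Replace each outcome $Y$ by a coin that shows heads with probability $Y$. This standard device (see, e.g., \cite{schlag}) removes any benefit from risky actions. Let $X$ be the number of heads among $k$ units, so that $X$ is binomial with parameters $k$ and $m$. Put
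\[
\theta=\frac1{6\sqrt k},\qquad e^{-\lambda}=1-\theta,\qquad L=\Big\lceil\frac{\log n}{\theta}\Big\rceil .
\]
Let $c(m)$ be the least $j\in\{0,\dots,k\}$ with $\Pr(X=j)\ge\theta\Pr(X\ge j)$.

\begin{theorem}\label{thm:pac}
The claim-and-confirm design of Example 1(b) is incentive-compatible.
\begin{enumerate}
\item[(a)] If at most $d$ agents deviate, it uses at most $(3+d)k$ units in expectation.
\item[(b)] Suppose agent $i$ plays naturally. Whatever the others do, with probability at least $1-\delta$,
\[
\chi_w^\star\ \ge\ \chi_i^\star-\frac{6\log n+\sqrt{2\log(n/\delta)}}{\sqrt k}-\frac1k .
\]
\item[(c)] For $n\ge2$ and $\varepsilon,\delta\in(0,\frac18]$, the least budget of an $(\varepsilon,\delta)$-accurate incentive-compatible design is
\[
\Theta\Big(\frac{\log^2n+\log(1/\delta)}{\varepsilon^2}\Big).
\]
For a suitable prior, the lower bound holds in every Bayes--Nash equilibrium of every protocol.
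\end{enumerate}
\end{theorem}

The square on the logarithm comes from small lies. An agent's chance of winning must grow from $1/n$ to a constant as its quality rises by about $\varepsilon$. So at some point an exaggeration of order $\varepsilon/\log n$ would double that chance. Deterring it takes order $\log^2n/\varepsilon^2$ units.

\subsection{The most powerful design}\label{sec:race}

Let $R(n,K)$ be the infimum of the regret over incentive-compatible designs with budget $K$.

\begin{theorem}\label{thm:sharp}
If $n\to\infty$ and $K/\log^2n\to\infty$, then
\[
R(n,K)=(1+o(1))\,\frac{\log n}{\sqrt{12K}} .
\]
The upper bound holds uniformly in $n\ge2$ as $K\to\infty$. For a suitable prior, the lower bound holds in every Bayes--Nash equilibrium of every protocol.
\end{theorem}

To attain the constant we replace the fixed test by a sequential one \cite{wald}, and we run these tests in a Bernoulli race \cite{dughmi}.

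Fix a small $\beta\in(0,\frac14)$. Replace each outcome $Y$ by a coin $C\in\{0,1\}$ with $\Pr(C=1\mid Y)=\beta+(1-2\beta)Y$. An action with performance $\chi$ then gives coins with mean
\[
x=\beta+(1-2\beta)\chi\in[\beta,1-\beta].
\]
A \emph{trial} at level $y\in[\beta,1-\beta]$ runs a random walk from $0$, with one unit per step. The steps are
\begin{equation}\label{eq:step}
\xi=C-y\pm(y-\tfrac12),
\end{equation}
where the sign is fair and independent. The added term makes the variance exactly $\frac14$ when $x=y$. The trial ends when the walk leaves $(-\beta\lambda/4,\ \lambda/4)$, and it is \emph{passed} if the walk leaves at the top.

Let $p_\lambda(x,y)$ be the probability of passing, and let $\tau_\lambda(x,y)$ be the expected length of the trial. Fix a finite grid in $[\beta,1-\beta]$ that comes within $\lambda^{-2}$ of every point. Let $y_\lambda(x)$ maximize $e^{\lambda y}p_\lambda(x,y)$ over this grid.

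\begin{definition}[Race design]
Put $\lambda_0=(1-\beta)\sqrt{12K}$.
\begin{enumerate}
\item Collect the claims, and draw $\lambda$ uniformly from $[\beta\lambda_0,\lambda_0]$.
\item Set $y_i=y_\lambda(\beta+(1-2\beta)r_i)$ for each agent $i$.
\item Draw an agent $i$ with probability proportional to $e^{\lambda y_i}$, and give it a trial at level $y_i$ on fresh units. Repeat independently until a trial is passed. That agent wins.
\end{enumerate}
\end{definition}

Under natural play, agent $i$ wins with probability nearly proportional to $e^{\lambda x_i}$, and the race uses about $\lambda^2/4$ units. A fixed $\lambda$ would give the regret bound $\log n/\sqrt{4K}$. Drawing $\lambda$ at random gains a factor $\sqrt3$, because no profile of qualities is worst for all $\lambda$ at once.

\section{Incentive-compatible experiments with noisy self-knowledge}

Now let Assumption~\ref{as:noisy} hold. An agent that beats its claim may simply be better than it thought, and no number of units can distinguish this from modesty. The luck available from any one agent is therefore limited. To get more, the experimenter must search among many agents.

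\example{Example 2(a) -- A normal test}
The mean $\bar Y$ of $k$ outcomes has law $\mathcal N(m,s^2)$, where $s^2=\eta^2+1/k$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix $z\ge0$ and put
\[
X=\bar Y-zs,\qquad c(m)=m,\qquad p=\bar\Phi(z),\qquad \lambda=\frac{\varphi(z)}{s\,\bar\Phi(z)},\qquad L=\infty .
\]
Condition (C1) is clear. Condition (C2) holds because the normal hazard rate $\varphi/\bar\Phi$ is increasing. By Theorem~\ref{thm:cc}, the design is incentive-compatible and has budget $k/p$. An agent is confirmed only if it exceeds its own claim by $z$ standard deviations.

\medskip
Let $R_\eta(n,K)$ be the infimum of the regret over incentive-compatible designs with budget $K$. Put $B=K\eta^2$. This is about the number of agents that the budget can measure as accurately as they know themselves.

\begin{theorem}\label{thm:noisy}
Fix $\gamma\in(0,1)$. Let $n\to\infty$, and let $K\ge2$ and $\eta\in(0,1]$ vary subject to $B\le n^{1-\gamma}$. Then
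\begin{equation}\label{eq:order}
R_\eta(n,K)=\Theta\bigg(\frac{\eta\log n}{\sqrt{\log(1+B)}}\bigg),
\end{equation}
with constants that depend only on $\gamma$. If also $B\to\infty$, then
\begin{equation}\label{eq:sharpnoisy}
R_\eta(n,K)=(1+o(1))\,\frac{\eta\log(n/B)}{\sqrt{2\log B}} .
\end{equation}
The design of Example 2(a) attains both bounds. For a suitable prior, the lower bounds hold in every Bayes--Nash equilibrium of every protocol.
\end{theorem}

For bounded $B$, the rate \eqref{eq:order} is $\log n/\sqrt K$, as with exact self-knowledge. So regret $\varepsilon$ still costs order $\log^2n/\varepsilon^2$ units when $\eta=O(\varepsilon/\log n)$. For larger $\eta$, within the range of the theorem, the required $B$ is $\exp\{\Theta(\eta^2\log^2n/\varepsilon^2)\}$.

\example{Example 2(b) -- The price of incentives}
If $B=n^{a}$ with $0<a<1$, then \eqref{eq:sharpnoisy} becomes
\[
R_\eta(n,K)\sim\eta\sqrt{2\log n}\cdot\frac{1-a}{2\sqrt a}.
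\]
With obedient agents, choosing the largest $m_i$ has regret at most $\eta\,\E\max_iZ_i\le\eta\sqrt{2\log n}$ and uses no units. An incentive-compatible design reaches this level at $1-a=2\sqrt a$, that is, at $a=3-2\sqrt2\approx0.17$.

\section{Conclusion}

Treatments run by informed agents can be much cheaper to compare than passive ones. If the agents know their qualities, the factor $n$ in the cost of selection becomes $\log^2n$, with exact dominant strategies and no parametric model. No equilibrium of any protocol improves on this rate, or on the constant in $\log n/\sqrt{12K}$. In the normal model the saving persists while agents know their qualities to within about $\varepsilon/\log n$. Beyond that point it erodes at the rate given by Theorem~\ref{thm:noisy}.

\section*{Appendix}
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:cc}}

Imagine that every agent is tested. Given the strategies, the scores are independent. A score never exceeds its priority, so the design selects the agent with the highest of all $n$ scores.

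Consider an agent with target $c$ whose action has expected performance $m$. Fix $t\in\T$. By \eqref{eq:score}, the event $\{S\ge t\}$ equals
\[
\begin{array}{ll}
\{X\ge t\} & \text{if } c\ge t,\\
\{X\ge c,\ G\ge t-c\} & \text{if } t-L\le c<t,\\
\{X\ge t-L,\ G\ge L\} & \text{if } c<t-L.
\end{array}
\]
Hence, if $x$ is the point of $[t-L,t]$ nearest to $c$,
\begin{equation}\label{eq:survival}
\Pr(S\ge t)=e^{-\lambda t}\,e^{\lambda x}Q_m(x).
\end{equation}
By (C1), this does not decrease when $m$ is raised to $m_i$. By (C2), the maximum of $e^{\lambda x}Q_{m_i}(x)$ over $\T\cap[t-L,t]$ is attained at the point nearest to $c(m_i)$. So the natural strategy maximizes $\Pr(S_i\ge t)$ for all $t$ simultaneously. Comparing with $x=t$ gives (b).

Now condition on the scores of the agents outside a coalition. The coalition loses exactly when no member beats the best outside score. The probability of this is a product with one factor per member, and the natural strategy minimizes each factor. This proves (a).

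For (c), there are $ne^{-\lambda L}$ wildcards in expectation, and at most $d$ deviating agents. The order of testing is independent of the statistics $X_i$. Each remaining agent is confirmed independently with probability at least $p$. A confirmed agent that is not a wildcard has score equal to its priority, so the experiment stops with it. Thus at most $1/p$ of the remaining agents are tested in expectation. \qed

\subsection{Proof of Theorem \ref{thm:luck}}

\emph{Likelihood ratios.} Fix the types and the strategies that are played. Now shift the parameter of agent $i$'s outcome distribution by $h$, leaving all strategies unchanged. In the law of the transcript, only the conditional laws of agent $i$'s outcomes change. Let $\Lambda_i(h)$ be the likelihood ratio of those outcomes at the end of the experiment. By Wald's likelihood ratio identity, agent $i$ wins after the shift with probability $\E[\one\{w=i\}\Lambda_i(h)]$.

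In the normal family we integrate out $Z_i$. Then $j$ outcomes have covariance matrix $\mathrm{Id}+\eta^2\one\one^\top$, which gives
\begin{equation}\label{eq:lr}
\Lambda_i(h)=\exp\big(hM_i-\tfrac12h^2I_i\big),\qquad I_i=\frac{N_i}{1+\eta^2N_i}\le\min(N_i,\eta^{-2}).
\end{equation}
In the Bernoulli family we apply Taylor's theorem to each factor. In both families there is a constant $C_0$ such that, for small $h>0$,
\begin{equation}\label{eq:taylor}
\Lambda_i(-h)\ge1+\log\Lambda_i(-h)\ge1-hM_i-C_0h^2N_i .
\end{equation}

Given the types, $M_i$ is the final value of a martingale that starts at $0$. Each unit of agent $i$ adds conditional variance at most $1/\sigma^2$. (In the normal family the conditional variances are the increments of $I_i$.) Therefore $\E M_i=0$ and $\E M_i^2\le\E N_i/\sigma^2$. It follows that $\E M_w^2\le\sum_i\E M_i^2\le K/\sigma^2$.

\emph{Incentives.} Define
\begin{align*}
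u(t)&=\sum_i\Pr(w=i\mid t_i=t),\\
D(t)&=\sum_i\E[\one\{w=i\}M_i\mid t_i=t],\\
\bar N(t)&=\sum_i\E[N_i\mid t_i=t].
\end{align*}
Type $t-h$ can use the strategy of type $t$, and in equilibrium it does not gain by doing so. Apply \eqref{eq:taylor} and sum over $i$ to get
\begin{equation}\label{eq:local}
u(t)-u(t-h)\le hD(t)+C_0h^2\bar N(t),\qquad h\le t\le T.
\end{equation}

\emph{Summation by parts.} Let $f$ be the prior density and let $F=fg$. Then $F$ is nonnegative and Lipschitz, and $F(0)=0$. The function $u$ is bounded, and $fD$ and $f\bar N$ are integrable. We have
\[
\int_h^TF(t)\big(u(t)-u(t-h)\big)dt=\int_0^{T-h}\big(F(t)-F(t+h)\big)u(t)\,dt-\int_0^hFu+\int_{T-h}^TFu .
\]
The second term on the right is $O(h^2)$, and the third is nonnegative. Divide by $h$, use \eqref{eq:local}, and let $h\to0$. Dominated convergence gives $-\int F'u\le\int FD$.

Finally, $-F'=f(g\psi'-g')$, the density of $t_w$ is $fu$, and $\int FD=\E[g(t_w)M_w]$. This is \eqref{eq:luck}. \qed

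\subsection{A hard prior}

The next lemma gives the $\log n$ terms in the lower bounds of Theorems \ref{thm:pac} and \ref{thm:sharp}.

\begin{lemma}\label{lem:prior}
Let $T\le\frac14$ and $\ell=\frac32\log n$. There is a prior on the Bernoulli family such that, as $n\to\infty$, $\max_it_i/T\to1$ in probability, and every equilibrium with $\E N\le K$ satisfies
\[
\frac{\E\,t_w}{T}\le\frac{T^2K}{\sigma^2\ell^2}+3\ell^{-2/3}.
\]
The law of $t_i/T$ depends only on $n$.
\end{lemma}

\begin{proof}
Put $a=\ell^{-2/3}$ and $g_0(v)=\min(v/\sqrt a,\sqrt v)$ for $v\in[0,1]$. Let
\[
g(t)=g_0(t/T),\qquad \psi(t)=\ell\int_0^{t/T}g_0(v)\,dv .
\]
Then $0\le\psi(Tv)\le v^{3/2}\log n\le v\log n$. The density of $t_i/T$ is therefore at least $n^{-v}$, and
\[
\Pr(t_i/T\ge1-a)\ge\tfrac a2\,n^{-1+a/2}.
\]
Since $an^{a/2}=\ell^{-2/3}\exp(\ell^{1/3}/3)\to\infty$, the first assertion follows.

Let $V=\E g(t_w)^2$. We have $\psi'=\ell g/T$ and $g'\le1/(T\sqrt a)$. Theorem~\ref{thm:luck} and the Cauchy--Schwarz inequality give
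\[
\ell V-\frac1{\sqrt a}\le\frac T\sigma\sqrt{VK}\le\frac{\ell V}2+\frac{T^2K}{2\sigma^2\ell}.
\]
So $V\le T^2K/(\sigma^2\ell^2)+2\ell^{-2/3}$. The inequality $v\le g_0(v)^2+a$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pac}}

\emph{Incentives.} Condition (C1) holds for the binomial law. Its mass function is log-concave, so the hazard rate $h_j=\Pr(X=j)/\Pr(X\ge j)$ is nondecreasing wherever it is defined. Consecutive values of $e^{\lambda j}Q_m(j)$ have ratio $(1-h_j)/(1-\theta)$. This gives (C2), and Theorem~\ref{thm:cc} applies.

\emph{Part (a).} We show that $Q_m(c)\ge\frac12$ for $c=c(m)$. For $j<c$ we have $\Pr(X=j)<\theta$. Let $U$ be uniform on $[0,1)$ and independent of $X$. Then $X+U$ has density at most $\theta$ on $[0,c)$. If $\Pr(X<c)>\frac12$, the second moment of $X+U$ about any point would be at least
\[
\int_{-1/(4\theta)}^{1/(4\theta)}\theta v^2\,dv=\frac1{96\theta^2}=\frac{3k}8 .
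\]
But its variance is at most $\frac k4+\frac1{12}\le\frac k3$. So we may take $p=\frac12$ in Theorem~\ref{thm:cc}(c). Also $\lambda\ge\theta$, so $ne^{-\lambda L}\le1$. This proves (a).

\emph{Part (b).} Put $b=\sqrt{k\log(n/\delta)/2}$. By Theorem~\ref{thm:cc}(b) and Hoeffding's inequality, $S_i\ge k\chi_i^\star-b$ except with probability $\delta/n$. For $j\ne i$, formula \eqref{eq:score} gives $S_j\le X_j+L$ whatever agent $j$ claims. Also $X_j\le k\chi_j^\star+b$ except with probability $\delta/n$, whatever agent $j$ plays. Outside these $n$ events, either $w=i$ or
\[
k\chi_w^\star+b+L\ge S_w\ge S_i\ge k\chi_i^\star-b .
\]
Since $L\le6\sqrt k\log n+1$, part (b) follows.

\emph{Part (c).} The upper bound follows from (a) and (b). For the lower bound, consider an equilibrium with $\E N\le K$ that is $(\varepsilon,\delta)$-accurate on average over the prior.

First take the prior of Lemma~\ref{lem:prior} with $T=2\varepsilon$, so that $\sigma^2\ge\frac3{16}$. With probability at least $\frac78-o(1)$ we have $t_w/T\ge\frac12-o(1)$. Hence $\E t_w/T\ge\frac7{16}-o(1)$. For $n$ above an absolute constant, the lemma gives $T^2K/(\sigma^2\ell^2)\ge\frac13$, and so
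\[
K\ge\frac9{256}\,\frac{\log^2n}{\varepsilon^2}.
\]

Next let agent 1 have Bernoulli outcomes with mean $\frac12+2\varepsilon$ or $\frac12-2\varepsilon$, with equal probability. Let all other agents have mean $\frac12$. The high type of agent 1 wins with probability at least $1-2\delta$, and it receives at most $2K$ units in expectation. The low type wins with probability at most $2\delta$. By the equilibrium condition, this remains true if it imitates the high type.

Write $\mathrm{kl}$ for the binary relative entropy. By Wald's identity and data processing \cite[Lemma 1]{kcg}, the expected number of units of the high type, times the divergence per outcome, is at least the divergence between the two winning probabilities. Thus
\[
2K\cdot43\varepsilon^2\ \ge\ 2K\,\mathrm{kl}\big(\tfrac12+2\varepsilon,\tfrac12-2\varepsilon\big)\ \ge\ \mathrm{kl}(1-2\delta,2\delta)\ \ge\ \tfrac14\log(1/\delta).
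\]
This bound also covers bounded $n$. The larger of the two bounds has the stated order. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Lower bound.} Apply Lemma~\ref{lem:prior} with $T=\ell/\sqrt{12K}$, which tends to $0$. Then $T^2K/(\sigma^2\ell^2)=1/(12\sigma^2)\to\frac13$. The regret under the prior is at least
\[
\big(\tfrac23-o(1)\big)T=(1-o(1))\frac{\log n}{\sqrt{12K}}.
\]

\emph{Incentives in the race.} Fix $\lambda$, and let $x_i$ be the mean of agent $i$'s coins. Rounds are independent and identically distributed, so agent $i$ wins with probability $W_i/\sum_jW_j$, where
\[
W_i=e^{\lambda y_i}p_\lambda(x_i,y_i).
\]
(If every $W_j$ is zero, nobody wins.) The weight $W_i$ depends only on the strategy of agent $i$. Raising $x_i$ raises the whole walk under the monotone coupling, so $p_\lambda$ is nondecreasing in $x_i$. By the definition of $y_\lambda$, the natural strategy therefore maximizes $W_i$. The race is incentive-compatible.

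It remains to find the weights and the cost under natural play.

\begin{lemma}\label{lem:trial}
Fix $\beta$ and let $\lambda\to\infty$. Uniformly in $x\in[\beta,1-\beta]$, with $y=y_\lambda(x)$,
\[
e^{\lambda(y-x)}p_\lambda(x,y)\to\frac\beta{1+\beta},\qquad
\frac{\tau_\lambda(x,y)}{p_\lambda(x,y)}=(1+\beta+o(1))\frac{\lambda^2}4 .
\]
\end{lemma}

\begin{proof}
For any level $y$, put $z=\lambda(x-y)$ and $H=e^{-z}p_\lambda(x,y)$. The level $y_\lambda(x)$ maximizes $H$ over the grid.

We first bound $H$ for large $|z|$. If $z\ge0$, then $H\le e^{-z}$. Suppose $z<0$, and put $v=\frac14+(\frac12-\beta)^2<\frac12$. Hoeffding's lemma, applied to the two independent parts of \eqref{eq:step}, gives
\[
\log\E e^{a\xi}\le-a(y-x)+a^2v/2 .
\]
At $a=2(y-x)/v$ the right side vanishes, so the exponential of $a$ times the walk is a supermartingale. Hence $p_\lambda\le e^{-a\lambda/4}=e^{-|z|/(2v)}$. So $H\le e^{-(1/(2v)-1)|z|}$, and the rate in this exponent is positive.

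Now take any sequence with $\lambda\to\infty$ along which $z$ converges to a finite limit, also written $z$. The steps are bounded. Their mean is $x-y$, and their variance is $x(1-x)+(y-\frac12)^2\to\frac14$. Divide space by $\lambda/4$ and time by $\lambda^2/4$. By Donsker's theorem for triangular arrays, the walk converges to a standard Brownian motion with drift $z$, and the interval becomes $(-\beta,1)$.

The exit side and exit time are almost surely continuous functionals of this limit. The rescaled exit times are uniformly integrable, since each block of $\lceil\lambda^2\rceil$ steps leaves the interval with probability bounded away from zero. Therefore
\[
H\to e^{-z}\,\frac{1-e^{-2\beta z}}{1-e^{-2(1+\beta)z}}=\frac{\sinh\beta z}{\sinh(1+\beta)z}.
\]
When $z=0$, this limit is read as $\beta/(1+\beta)$, and $\tau_\lambda/(\lambda^2/4)\to\beta$.

The limit of $H$ is strictly decreasing in $|z|$. The grid contains a level with $|z|\le1/\lambda$, so the maximum of $H$ is at least $\beta/(1+\beta)-o(1)$. By the tail bounds, the maximizing $z$ stays bounded. By the limit formula, all its limit points are $0$. This holds for every sequence of values of $x$, which gives both assertions uniformly.
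\end{proof}

\emph{Cost.} Given $\lambda$, the expected number of units is the expected length of a round divided by its probability of success. That is,
\[
\E[N\mid\lambda]=\frac{\sum_ie^{\lambda y_i}\tau_\lambda(x_i,y_i)}{\sum_ie^{\lambda y_i}p_\lambda(x_i,y_i)}\le(1+\beta+o(1))\frac{\lambda^2}4 .
\]
Since $\E\lambda^2\le\lambda_0^2/(3(1-\beta))$, we get $\E N\le(1-\beta^2+o(1))K$. This is at most $K$ for large $K$, uniformly in $n$.

\emph{Regret.} Put $\Delta_i=\max_jx_j-x_i$ and $\Psi(\lambda)=\log\sum_ie^{-\lambda\Delta_i}$. By Lemma~\ref{lem:trial}, agent $i$ wins with probability $(1+o(1))e^{-\lambda\Delta_i-\Psi(\lambda)}$. Hence $\E[\Delta_w\mid\lambda]=-(1+o(1))\Psi'(\lambda)$. The function $\Psi$ is nonincreasing and nonnegative, with $\Psi(0)=\log n$. Averaging over $\lambda$ gives
\[
\E\Delta_w\le(1+o(1))\frac{\log n}{(1-\beta)\lambda_0}.
\]
The regret is $\E\Delta_w/(1-2\beta)$. Letting $\beta\to0$ after $K\to\infty$ proves the upper bound. \qed

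\subsection{Proof of Theorem \ref{thm:noisy}}

Every sequence has a subsequence on which $B$ is bounded or $B\to\infty$. So it suffices to prove \eqref{eq:sharpnoisy}, and to prove that $R_\eta=\Theta(\log n/\sqrt K)$ when $B$ is bounded.

\emph{Upper bounds.} Use the design of Example 2(a) under natural play, and imagine that all agents are tested. By Theorem~\ref{thm:cc}(b), independence and Jensen's inequality,
\[
\E S_w=\E\max_iS_i\ \ge\ \E\max_i\bar Y_i-zs\ \ge\ \E\max_i\chi_i^\star-zs .
\]
By \eqref{eq:score}, $S_i\le\bar Y_i-zs+G_i\one\{i\text{ is confirmed}\}$. The regret is therefore at most
\[
\E\max_iG_i\one\{i\text{ is confirmed}\}+\E\max_i(\bar Y_i-\chi_i^\star).
\]
The first term is at most $\int_0^\infty\min(1,npe^{-\lambda x})\,dx$. The second is the expected maximum of $n$ variables with law $\mathcal N(0,1/k)$. Thus
\begin{equation}\label{eq:upper}
\text{regret}\le\frac{1+\max(0,\log(np))}{\lambda}+\sqrt{\frac{2\log n}k}.
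\end{equation}

If $B$ is bounded, take $z=0$ and $k=\lfloor K/2\rfloor$. The budget is $2k\le K$, and $s^2\le(B+4)/K$. So \eqref{eq:upper} is $O(\log n/\sqrt K)$.

If $B\to\infty$, take $k=\lceil\eta^{-2}\log B\rceil$, and choose $z$ so that $p=k/K$. Then $s\sim\eta$ and $p=\Theta(\log B/B)$. It follows that $z\sim\sqrt{2\log B}$ and $\log(np)\sim\log(n/B)$. Since $\lambda\ge z/s$, the first term of \eqref{eq:upper} is at most $1+o(1)$ times $\eta\log(n/B)/\sqrt{2\log B}$. The second term is smaller by a factor of order $\sqrt{\log n}$.

\emph{Lower bounds.} Use the normal family with $\psi(t)=\mu t$ on $[0,T]$, and with $g(t)=\min(1,t/(\beta T))$. The parameters $\mu,T,\beta$ are chosen below. Theorem~\ref{thm:luck} and the bound $t\le\beta T+Tg(t)$ give
\begin{equation}\label{eq:exp}
\mu\,\E g(t_w)\le\frac1{\beta T}+\E[g(t_w)M_w],\qquad \E t_w\le\beta T+T\,\E g(t_w).
\end{equation}
Given the types and the transcript, the posterior mean of $\chi_i^\star$ is $t_i+\eta^2M_i$. Hence
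\begin{equation}\label{eq:post}
\E\chi_w^\star=\E t_w+\eta^2\,\E M_w .
\end{equation}

\emph{Case 1: $B$ is bounded.} Take $\mu=4\sqrt K$, $T=(\log n)/\mu$ and $\beta=\frac18$. Since $\E|M_w|\le\sqrt K$, \eqref{eq:exp} gives $\E t_w\le(\frac38+o(1))T$. Also $\eta^2\E M_w\le B/\sqrt K=o(T)$.

Each type exceeds $3T/4$ with probability at least $n^{-3/4}-n^{-1}$. Hence
\[
\E\max_i\chi_i^\star\ge\E\max_it_i\ge(\tfrac34-o(1))T .
\]
By \eqref{eq:post}, the regret is at least $(\frac38-o(1))T$, which has order $\log n/\sqrt K$.

\emph{Case 2: $B\to\infty$.} Fix $\beta\in(0,\frac12)$ and put
\[
\zeta=\sqrt{2\log B},\qquad \nu=(1+\beta)\frac\zeta\eta,\qquad \mu=(1+2\beta)\frac\zeta\eta,\qquad T=\frac{\log(n/B)}\mu .
\]

We first show that the winner's luck rarely exceeds $\nu$. Let $h=\eta\zeta$ and $\Lambda_i=\Lambda_i(h)$. We have $\E\Lambda_i\le1$ and $\E M_i=0$, so \eqref{eq:lr} gives
\[
\E[\Lambda_i-1-\log\Lambda_i]\le\tfrac12h^2\,\E N_i .
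\]
For every $x>0$, the quantity $x-1-\log x$ is nonnegative, and $x\le2+2(x-1-\log x)$. Summing over agents yields
\[
\E\max_i\Lambda_i\le2+h^2K=2+\zeta^2B .
\]
Since $I_i\le\eta^{-2}$, we also have $e^{hM_i}\le e^{\zeta^2/2}\Lambda_i=B\Lambda_i$. Now use $(x-\nu)_+\le e^{h(x-\nu)}/h$ and $e^{-h\nu}=B^{-2-2\beta}$ to get
\begin{equation}\label{eq:tail}
\E(M_w-\nu)_+\le\frac{(2+\zeta^2B)\,B^{-1-2\beta}}{\eta\zeta}=o(\zeta/\eta).
\end{equation}

Next we locate the winner. We have $1/(\beta T)=o(\zeta/\eta)$, because $\log(n/B)\to\infty$. By \eqref{eq:exp} and \eqref{eq:tail},
\[
(\mu-\nu)\,\E g(t_w)=o(\zeta/\eta).
\]
Since $\mu-\nu=\beta\zeta/\eta$, this means that $\E g(t_w)=o(1)$. Then \eqref{eq:exp}, \eqref{eq:post} and \eqref{eq:tail} give
\[
\E\chi_w^\star\le(\beta+o(1))T+(1+\beta+o(1))\eta\zeta .
\]

Finally we bound the best quality. Each type exceeds $T-1/\mu$ with probability at least $(e-1)B/n$. With probability tending to one, at least $B$ agents have such types. The largest $Z_i$ among these agents then has expectation at least $(1-o(1))\zeta$. For any types, the conditional expectation of $\max_i\chi_i^\star$ is nonnegative. Since $1/\mu=o(T)$,
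\[
\E\max_i\chi_i^\star\ge(1-o(1))(T+\eta\zeta).
\]

The regret is therefore at least $(1-\beta-o(1))T-(\beta+o(1))\eta\zeta$. The assumption $B\le n^{1-\gamma}$ gives $\eta\zeta/T\le4/\gamma$, and
\[
T=\frac{\eta\log(n/B)}{(1+2\beta)\sqrt{2\log B}} .
\]
Letting $\beta\to0$ proves the lower bound in \eqref{eq:sharpnoisy}. \qed

\section{Discussion}

All budgets are expectations. In the claim-and-confirm design the number of tests has a geometric tail, but we have not determined the cost under a hard cap on the number of units.

The lower bounds assume that each agent's quality is private. They do not apply if agents know one another's qualities and can report on each other. The upper bounds hold in either case.

Our designs run one agent at a time, so agents never interfere by being active together. We do assume that one test does not affect the units of a later test.

Under Assumption~\ref{as:exact}, agents may manipulate the whole outcome distribution. Under Assumption~\ref{as:noisy}, they control only its mean. In that model we have not determined the leading constant when $B$ is bounded, or the regret when $B\ge n^{1-o(1)}$.

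\end{document}
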